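\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newcommand{\GST}{\mathrm{GST}}
\newcommand{\G}{\mathrm{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}

\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}

\title[The Biased Tequila Problem]{The Biased Tequila Problem: Influence and Independence in N-Player Games with Unequal Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Steel and Taylor introduced $n$-player games in which each player tosses a coin of bias $r$, and a player's outcome depends on her own toss and on the number of tosses that match it. When the coin is fair and its two faces are treated alike, the games with both influence and independence form a space $\GST_n$, which is connected for $n\geq5$ by work of Steel, Taylor and Molitor. We remove both restrictions. For every $0<r<1$ and $n\geq 5$, the space of all games with influence and independence is connected. Its reduced homology vanishes through degree $n-5$ and is nonzero in degree $n-3$. For $n=3$ the space has ten or twelve components, and for $n=4$ and a fair coin it is connected. If the faces are treated alike but the coin is biased, the space is connected for $n\geq11$, while it is empty or disconnected for $3\leq n\leq6$.
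\end{abstract}

\maketitle

\section{Introduction}
We study the general form of the $n$-player games of Steel and Taylor \cite[Section 2]{ST}, which grew out of a three-player example of Sober and Steel \cite{SS}. Throughout, $n\geq3$ and $0<r<1$. The \emph{causes} $C_1,\dots,C_n$ are independent $\{0,1\}$-valued variables with $\PP(C_i=1)=r$, and $S=C_1+\dots+C_n$. The \emph{effects} $E_1,\dots,E_n$ are $\{0,1\}$-valued and are independent given all the causes. A \emph{game} is a point $(\mathbf p,\mathbf q)\in[0,1]^{2n}$, which specifies
\[
\PP(E_i=1\mid C_1,\dots,C_n)=\begin{cases}p_{n-S}&\text{if }C_i=0,\\ q_S&\text{if }C_i=1.\end{cases}
\]
A game has \emph{independence} if any two effects are independent given any one cause. It has \emph{influence} if, for all $i$ and $j$, the displayed probability changes with $C_j$ for some setting of the other causes. This is the definition in \cite{M}, and is condition $(I_2)$ of \cite{ST}. We write $\G_n(r)$ for the set of games with both properties, and put
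\[
\GST_n(r)=\G_n(r)\cap\{\mathbf p=\mathbf q\}.
\]

The earlier connectedness results concern $\GST_n=\GST_n(\frac12)$. Steel and Taylor \cite{ST} proved that it is connected for $n\geq8$ and disconnected for $n=3,4$. Molitor \cite{M} proved that it is connected for $n=5,6,7$ and has two components for $n=4$; see also the later joint article \cite{MST}. In that setting each effect is independent of each single cause, so independence is one quadratic equation. In general there are four equations, and we know of no earlier connectedness result for them. We prove that connectedness for $n\geq5$ holds in the full model, for every bias.

\begin{theorem}\label{main}
Let $0<r<1$.
\begin{enumerate}
\item[(a)] For $n\geq5$, the space $\G_n(r)$ is nonempty and path-connected. Moreover, $\widetilde H_j(\G_n(r);\mathbb Z)=0$ for all $j\leq n-5$.
\item[(b)] For $n\geq4$, the space $\G_n(r)$ retracts onto an embedded $(n-3)$-sphere. In particular $H_{n-3}(\G_n(r);\mathbb Z)\neq0$.
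\item[(c)] The space $\G_3(r)$ has ten components if $r=\frac12$ and twelve otherwise. The space $\G_4(\frac12)$ is connected.
\end{enumerate}
\end{theorem}

By (b), the range in (a) is within one of the best possible. If we keep the condition $\mathbf p=\mathbf q$, then any bias at all raises the threshold for connectedness, but only by a bounded amount.

\begin{theorem}\label{sym}
Let $r\neq\frac12$ and $h=\lfloor (n-1)/2\rfloor$.
\begin{enumerate}
\item[(a)] The space $\GST_n(r)$ is nonempty for $n\geq 9$. For $n\geq11$ it is path-connected, and $\widetilde H_j(\GST_n(r);\mathbb Z)=0$ for all $j\leq h-5$.
\item[(b)] It is empty for $n=3,4$, and is empty or disconnected for $n=5,6$.
\end{enumerate}
\end{theorem}

For $r\neq\frac12$ we do not decide the connectedness of $\G_4(r)$, or of $\GST_n(r)$ with $7\leq n\leq10$.

The starting point is that one combination of the four equations factors into linear forms. The solution set is therefore a union of two intersections of three quadrics. We bound the signatures of all the quadrics involved, uniformly in $r$, and apply Alexander duality. This duality was already a tool in \cite{ST}; the way we use it for several quadrics comes from Agrachev \cite{A} and Agrachev and Lerario \cite{AL}.

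\section{Background Information}
Put $u_s=p_{n-s}$ for $0\leq s\leq n-1$ and $v_s=q_s$ for $1\leq s\leq n$. We allow these coordinates to be arbitrary real numbers, so that they describe a vector $f\in V=\R^{2n}$. Let $f_i$ be the random variable equal to $u_S$ if $C_i=0$ and to $v_S$ if $C_i=1$. We call $f$ \emph{constant} if all its coordinates agree. By the symmetry among the players, independence means that the four quadratic forms
\[
O_x=\Cov(f_1,f_2\mid C_1=x),\qquad D_x=\Cov(f_1,f_2\mid C_3=x)\qquad(x=0,1)
\]
vanish. Influence means that $f_1$ depends on $C_1$ and also on $C_2$.

Both conditions are preserved by nonzero scaling and by adding constants; compare \cite[Section 6]{ST}. In the sphere of rays of $V/\text{constants}$, let $Y$ be the set of rays with independence, and let $Y^\circ\subset Y$ consist of those that also have influence.

\begin{lemma}\label{ray}
The space $\G_n(r)$ is homeomorphic to $Y^\circ\times\{(s,t):0\leq s<t\leq1\}$. The same holds for $\GST_n(r)$ and $Y^\circ\cap\{\mathbf p=\mathbf q\}$.
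\end{lemma}
\begin{proof}
Send a game to its ray, its least coordinate and its greatest coordinate. Every ray has exactly one representative with prescribed extreme coordinates $s<t$, and it depends continuously on the ray, $s$ and $t$.
\end{proof}

We also use the standard biased Fourier basis \cite[Chapter 8]{O}. Let
\[
\chi_i=\frac{C_i-r}{\sqrt{r(1-r)}},\qquad \kappa=\frac{1-2r}{\sqrt{r(1-r)}},\qquad\text{so that}\quad \chi_i^2=1+\kappa\chi_i .
\]
Products of distinct $\chi_i$ are orthonormal. With $e_k$ the elementary symmetric polynomials, the expansion
\[
f_1=\sum_{k=0}^{n-1}(a_k+b_k\chi_1)\,e_k(\chi_2,\dots,\chi_n)
\]
gives a second system of coordinates on $V$. The coordinates $a_k$ and $b_{k-1}$ have \emph{degree} $k$. Let $W=\{a_0=a_1=b_0=0\}$ be the part of degree at least two. Orthonormality gives
\begin{equation}\label{fourier}
\E[f_1f_2]=\sum_{k=0}^{n-2}\binom{n-2}{k}\left(a_k^2+2a_{k+1}b_k+b_{k+1}^2\right).
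\end{equation}
For $1\leq s,k\leq n-1$ put $d_s=v_s-u_s$ and $\delta_k=b_{k-1}-a_k$. Then
\begin{equation}\label{diff}
f_1-f_2=(C_1-C_2)\,d_S=(\chi_1-\chi_2)\sum_{k=1}^{n-1}\delta_k\,e_{k-1}(\chi_3,\dots,\chi_n),
\end{equation}
so $d=(d_1,\dots,d_{n-1})$ and $(\delta_1,\dots,\delta_{n-1})$ determine each other linearly. We write $\delta=(\delta_2,\dots,\delta_{n-1})\in\R^{n-2}$.

A \emph{weight} is a random variable $w=\alpha+\beta(C_1+C_2)+\gamma S$ with $\alpha,\beta,\gamma\in\R$. Let $w_0=\alpha$ and $w_1=\alpha+2\beta+n\gamma$ be its values when all causes are $0$ and when all are $1$. Define
\begin{align*}
Q_w&=\E[wf_1f_2],\\
\Phi_w&=\alpha\big((1-r)D_0+rD_1\big)+2r(\beta+\gamma)O_1+(n-2)r\gamma D_1 .
\end{align*}
The form $\Phi_w$ is defined on $V/\text{constants}$. Let $L_0=\{a_1=0\}$ and $L_1=\{a_1=b_0\}$, let $Y_i$ be the part of $Y$ in $L_i$, and put $Y_{01}=Y_0\cap Y_1$. A superscript $\circ$ denotes intersection with $Y^\circ$.

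\begin{lemma}\label{split}
We have $Y=Y_0\cup Y_1$. A vector in $L_0\cup L_1$ has independence if and only if $\Phi_w=0$ for all weights $w$. If $a_0=a_1=0$, then $\Phi_w=Q_w$. On $L_1$,
\begin{equation}\label{corr}
\Phi_w=Q_w-(1-r)w_0\mu_0^2-rw_1\mu_1^2,\qquad\text{where }\mu_x=\E[f_1\mid C_1=x].
\end{equation}
\end{lemma}
\begin{proof}
We have $\E[f_i\mid C_i]=a_0+b_0\chi_i$ and $\E[f_i\mid C_k]=a_0+a_1\chi_k$ for $k\neq i$. The law of total covariance gives
\begin{equation}\label{total}
\Cov(f_1,f_2)=(1-r)O_0+rO_1+a_1b_0=(1-r)D_0+rD_1+a_1^2.
\end{equation}
Hence independence forces $a_1(a_1-b_0)=0$. All the $\Phi_w$ vanish exactly when $D_0=D_1=O_1=0$, and on $L_0\cup L_1$ this implies $O_0=0$ by \eqref{total}.

If $a_0=a_1=0$, each of the four covariances involves a variable of conditional mean zero, so $\Phi_w=Q_w$. On $L_1$ we have $\E[f_i\mid C_k=x]=\mu_x$ for all $i$ and $k$, which gives \eqref{corr}.
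\end{proof}

The weights are spanned by $1$, $\chi_1+\chi_2$ and $\chi_3+\dots+\chi_n$. After normalizing $a_0=0$, the equations of $Y_0$ in $L_0$ are therefore
\begin{equation}\label{Y0}
\E[f_1f_2]=\E[\chi_1f_1f_2]=\E[\chi_3f_1f_2]=0.
\end{equation}
To describe $Y_1$, put $\lambda_s=\PP(C_1=1,C_3=0,S=s)$. Conditioning on $S$ gives
\begin{equation}\label{T}
\begin{split}
\E[(C_1-C_3)f_1]&=\sum_{s=1}^{n-1}\lambda_sd_s,\\
T:=\E[(C_1-C_3)f_1f_2]&=\sum_{s=1}^{n-1}\lambda_sd_s\,\frac{(n-s-1)u_s+(s-1)v_s}{n-2}.
\end{split}
\end{equation}
Thus $L_1=\{\sum\lambda_sd_s=0\}$. On $L_1$ we have $T=r(O_1-D_1)$, so the equations of $Y_1$ in $L_1$ are $T=D_0=D_1=0$. In all these equations $u_0$ occurs only in $D_0$, and $v_n$ occurs only in $D_1$. The coefficients of $u_0^2$ and $v_n^2$ there are the positive numbers $(1-r)^{n-1}-(1-r)^{2n-2}$ and $r^{n-1}-r^{2n-2}$.

We next find where influence fails. Define $\ell,\Pi\in V$ by $\ell_i=\chi_i$ and $\Pi_i=\prod_{j\neq i}\chi_j$.

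\begin{lemma}\label{four}
We have $Y-Y^\circ=\{\pm\ell,\pm\Pi\}$, with $\pm\ell\in Y_0-Y_1$ and $\pm\Pi\in Y_{01}$. Moreover, $\delta\neq0$ on $Y-\{\pm\ell\}$.
\end{lemma}
\begin{proof}
Both $\ell$ and $\Pi$ have $a_0=a_1=0$, satisfy \eqref{Y0} and lack influence. Their values of $b_0$ are $1$ and $0$. Now let $f$ represent a point of $Y$, so that $\Cov(f_1,f_2)=a_1^2=a_1b_0$ by \eqref{total}. If $f_1$ does not depend on $C_2$, then $f_1=a_0+b_0\chi_1$ and the point is $\pm\ell$. If $f_1$ does not depend on $C_1$, then all $b_k$ vanish, so $\Cov(f_1,f_2)=0$. By \eqref{fourier}, $a_1=\dots=a_{n-2}=0$ and the point is $\pm\Pi$.

If $\delta=0$, the component $g$ of $f$ in $W$ has $g_1=g_2$ by \eqref{diff}. Then \eqref{fourier} gives $a_1^2=\Cov(f_1,f_2)=na_1^2+\E[g_1^2]$. So $a_1=0$ and $g=0$, and the point is $\pm\ell$.
\end{proof}

\begin{lemma}\label{local}
Let $n\geq4$. Near $\pm\Pi$, the sets $Y_0$, $Y_1$ and $Y_{01}$ are smooth manifolds of dimensions $2n-6$, $2n-6$ and $2n-7$. Near $\pm\ell$, the set $Y$ lies in a smooth submanifold with coordinates $(\bx,\by)\in\R^{n-2}\times\R^{n-3}$ in which it is the cone $|\bx|=|\by|$.
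\end{lemma}
\begin{proof}
The differentials at $\Pi$ of the three forms in \eqref{Y0}, restricted to $W$, are
\[
2b_{n-2},\qquad a_{n-2}+b_{n-1}+\kappa b_{n-2},\qquad 2(b_{n-3}+\kappa b_{n-2}).
\]
These are linearly independent on $W$ for $n\geq4$. Since $\Phi_w=Q_w$ on $W\subset L_0\cap L_1$, the first statement follows from the implicit function theorem.

Near $\ell$ we have $Y=Y_0$. In the chart $f=\ell+g$ with $g\in W$, equations \eqref{Y0} read
\[
\E[g_1g_2]=0,\qquad b_1+\E[\chi_1g_1g_2]=0,\qquad 2a_2+\E[\chi_3g_1g_2]=0.
\]
Near $g=0$ the last two define a manifold whose tangent space is the part of degree at least three. For $3\leq k\leq n-1$, the terms of \eqref{fourier} of degree $k$ are
\[
\binom{n-2}{k}a_k^2+2\binom{n-2}{k-1}a_kb_{k-1}+\binom{n-2}{k-2}b_{k-1}^2.
\]
This form has signature $(1,1)$, by strict log-concavity of the binomial coefficients. Degree $n$ contributes $b_{n-1}^2$. So on this manifold $\E[g_1g_2]$ has a nondegenerate critical point of signature $(n-2,n-3)$, and the Morse lemma applies. The points $-\Pi$ and $-\ell$ follow by symmetry.
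\end{proof}

The next lemma, together with Lemma \ref{ray}, proves Theorem \ref{main}(b). The device of solving a quadratic equation for an end coordinate appears in \cite[Proposition 4.1]{ST}.

\begin{lemma}\label{section}
For $n\geq4$, the map $\delta/|\delta|:Y^\circ\to S^{n-3}$ has a continuous section with values in $Y_1^\circ$.
\end{lemma}
\begin{proof}
Given $\delta\neq0$, put $\delta_1=0$ and let $d$ be determined by \eqref{diff}. For $1\leq s\leq n-1$ set
\begin{equation}\label{sec}
u_s=-\frac{s-1}{n-2}\,d_s,\qquad v_s=\frac{n-s-1}{n-2}\,d_s,
\end{equation}
and for the moment let $u_0=v_n=0$. This vector lies in $L_1$, and for $1\leq s\leq n-1$,
\[
\E[f_1f_2\mid S=s]=-\frac{(s-1)(n-s-1)}{(n-1)(n-2)^2}\,d_s^2\leq0 .
\]
Every summand of $T$ in \eqref{T} vanishes. Hence $\E[C_kf_1f_2\mid S]$ is the same for all $k$, and so equals $\frac Sn\E[f_1f_2\mid S]$. It follows that $\E[f_1f_2\mid C_3=x]\leq0$, and therefore $D_x\leq0$, for $x=0,1$.

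So the equation $D_0=0$ has real roots in $u_0$, and $D_1=0$ has real roots in $v_n$. Taking the larger root of each gives a point of $Y_1$ that depends continuously on $\delta$. It is not $\pm\Pi$: those points have $v_2=u_1\neq u_2$, whereas in \eqref{sec} we have $u_1=0$, and $v_2=0$ implies $u_2=0$.
\end{proof}

Call a space \emph{$k$-acyclic} if it is nonempty and its reduced integral homology vanishes in degrees at most $k$. Our last general lemma follows the method of \cite{A,AL}. We include a direct proof of the version we need.

\begin{lemma}\label{three}
Let $\nu\geq2$ and $N>2\nu$. Let $\phi=(\phi_1,\phi_2,\phi_3)$ be quadratic forms on $\R^N$ such that each linear combination of them is nonpositive on some subspace of dimension $\nu$. Then $Z=\{x\in S^{N-1}:\phi(x)=0\}$ is $(\nu-3)$-acyclic.
\end{lemma}
\begin{proof}
Take homology over an arbitrary field, and put $m=N-\nu$ and $U=S^{N-1}-Z$. We first show that $H_j(U)=0$ for $j>m$. For $\omega\in S^2$ let $A_\omega$ be the symmetric matrix of $\omega\cdot\phi$. It has at most $m$ positive eigenvalues. Its positive part $A_\omega^+$, obtained by replacing the negative eigenvalues by zero, is continuous and semialgebraic in $\omega$. Let
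\[
X=\{(\omega,y)\in S^2\times S^{N-1}:y\in\operatorname{im}A_\omega^+\}.
\]
Since $\omega\cdot\phi(y)>0$ on $X$, projection to $y$ maps $X$ to $U$. In the other direction, send $x\in U$ to $(\omega,A_\omega^+x/|A_\omega^+x|)$ with $\omega=\phi(x)/|\phi(x)|$. The form $\omega\cdot\phi$ is positive on the segment from $x$ to $A_\omega^+x$, so the composite $U\to X\to U$ is homotopic to the identity. As $\dim X\leq m+1$, it suffices to prove that $H_{m+1}(X)=0$.

Let $\Omega\subset S^2$ be the open set where $A_\omega$ has $m$ positive eigenvalues. The part $M$ of $X$ over $\Omega$ is an $S^{m-1}$-bundle. It is thus an $(m+1)$-manifold, open in $X$, and $\dim(X-M)\leq m$. A nonzero class in $H_{m+1}(X)$ is represented by a nonzero simplicial cycle in a compact semialgebraic set $K\subset X$. The interior of any simplex of this cycle meets $M$. The local multiplicity of the cycle is locally constant on $M$ and is zero outside $K$, so $K$ contains a component of $M$. That is, $K$ contains the whole bundle over a component $\Omega'$ of $\Omega$.

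Since $2m>N$, the set $\Omega$ contains no antipodal pair. So $\Omega'$ has a boundary point, which lies outside $\Omega$. As $\omega$ approaches this point from $\Omega'$, the least positive eigenvalue of $A_\omega$ tends to zero. But $\omega\cdot\phi(y)$ has a positive minimum on $K$, a contradiction.

Thus $H_j(U)=0$ for $j>m$. Since $N-1>m$, this shows that $Z\neq\emptyset$. Alexander duality gives $\widetilde H^j(Z)\cong\widetilde H_{N-2-j}(U)=0$ for $j\leq\nu-3$. As $Z$ is a finite complex and the field was arbitrary, the lemma follows.
\end{proof}

We now treat $n=3$, $n=4$ and $n\geq5$ in turn, and then impose $\mathbf p=\mathbf q$.

\section{$\G_3(r)$}
We show that $Y^\circ$ is finite and count its points. On $Y_1$ we have $(1-r)d_1+rd_2=0$, and $d\neq0$ by Lemma \ref{four}. Up to sign we may scale so that $d_1=r$ and $d_2=r-1$. The equation $T=0$ then says $u_1=v_2$. After adding a constant, $u_1=v_2=0$, $v_1=r$ and $u_2=1-r$. The equations $D_0=D_1=0$ become
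\[
u_0^2=\big((1-r)u_0+r^2\big)^2,\qquad v_3^2=\big(rv_3+(1-r)^2\big)^2 ,
\]
so $u_0\in\{r,-r^2/(2-r)\}$ and $v_3\in\{1-r,-(1-r)^2/(1+r)\}$. This gives four antipodal pairs, one of which is $\pm\Pi$. Hence $Y_1^\circ$ has six points.

On $Y_0$ write $(b,x,y,z)=(b_0,a_2,b_1,b_2)$. Subtracting $\kappa$ times the first equation of \eqref{Y0} from the other two, we obtain
\[
2xy+y^2+z^2=0,\qquad by+z(x+y)=\kappa xy,\qquad 2bx+2yz=\kappa y^2 .
\]
If $y=0$, then $z=0$ and $bx=0$, which gives $\pm\ell$ and $\pm\Pi$. Otherwise scale to $y=1$. Then $x=-(1+z^2)/2$ and $b=\kappa x-z(x+1)$, and the last equation becomes
\[
z^5-5z=\kappa\,(z^4+2z^2-1).
\]
The function $(z^5-5z)/(z^4+2z^2-1)$ has two real poles, and its derivative is
\[
\frac{z^8+6z^6+10z^4+10z^2+5}{(z^4+2z^2-1)^2}>0.
\]
It increases from $-\infty$ to $\infty$ on each of three intervals, so there are exactly three solutions. Hence $Y_0^\circ$ also has six points.

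Such a solution lies in $Y_1$ when $b=0$. This means that $\kappa=2z$ and $z(x-1)=0$, that is, $z=\kappa=0$. So $Y_0^\circ$ and $Y_1^\circ$ share two points if $r=\frac12$ and are disjoint otherwise. By Lemma \ref{ray}, $\G_3(r)$ has ten components in the first case and twelve in the second.

\section{The connectedness of $\G_4(\frac12)$}
Let $n=4$ and $r=\frac12$. We first show that $Y_1$ is connected. Let $K$ be the set of tuples $(u_s,v_s)_{1\leq s\leq3}$ that occur in representatives of points of $Y_1$. Choosing the larger or the smaller root for each of $u_0$ and $v_4$ expresses $Y_1$ as a union of four continuous images of $K$.

Fix $d\neq0$ in the plane $\sum\lambda_sd_s=0$. Vectors with this $d$ differ by adding one function $F(S)$ to every $f_i$. The form $T$ is affine in $F$, and $D_x$ is $\Var(F\mid C_3=x)$ plus an affine function of $F$. The fiber of $K$ over $d$ is the projection of $\{T=0,\ D_0\leq0,\ D_1\leq0\}$, so it is convex. It contains the point \eqref{sec}, which varies continuously over the punctured plane. Hence $K$ is connected.

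For fixed $d$, the tuples with $T=0$ form an affine space of dimension at least two. We can therefore move in it, starting from \eqref{sec}, in a direction with $F(1),F(2),F(3)$ not all equal. Along this line $\min_{u_0}D_0\to\infty$. So at some point of $K$, one of the equations $D_0=0$, $D_1=0$ has a double root. Since $r=\frac12$, exchanging the states $0$ and $1$ gives a point where the other equation has a double root. These two points join the four images of $K$, and $Y_1$ is connected.

Next we show that every component $Z$ of $Y_0$ meets $Y_1$. Let $\bx=(a_2,b_1,b_3)$ and $\by=(b_0,a_3,b_2)$ be the coordinates of even and odd degree. Changing the sign of every $\chi_i$ preserves their joint distribution, so \eqref{Y0} takes the form
\[
P(\bx)+R(\by)=0,\qquad M(\bx)\by=0.
\]
Here $P=a_2^2+4a_2b_1+b_1^2+b_3^2$, $R=2b_2(a_3+b_2)$, and $M(\bx)$ is a $2\times3$ matrix linear in $\bx$. In particular, the great circle through $\ell$ and $\Pi$ lies in $Y_0$.

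Suppose that $b_0\neq0$ throughout $Z$. If $R=0$ at a point of $Z$, we can shrink $\bx$ to zero, then shrink $(a_3,b_2)$ to zero, and then follow the great circle from $\pm\ell$ to $\Pi$, all within $Y_0$. This is impossible, since $b_0=0$ at $\Pi$. So $PR<0$ on $Z$. Normalizing $\bx$ and $\by$ separately identifies $Y_0\cap\{PR<0\}$ with the open subset $\{PR<0\}$ of
\[
J=\{(\bx,\by)\in S^2\times S^2:M(\bx)\by=0\}.
\]
Thus $Z$ becomes a compact open subset of $J$. If $M(\bx)$ had rank less than two at a point of $Z$, the fiber of $J$ over $\bx$ would be a connected sphere, contained in $Z$ and meeting $\{b_0=0\}$. So the rank is two on $Z$, and the projection of $Z$ to the $\bx$-sphere is an open map. Its image is open and compact, hence all of $S^2$. This is a contradiction, because $P$ has zeros on $S^2$. Therefore $Y$ is connected.

It remains to remove the four points of Lemma \ref{four}. By Lemma \ref{local}, $Y_1^\circ$ is connected, and small punctured neighborhoods of $\Pi$ and $-\Pi$ in $Y$ are connected and meet $Y_1^\circ$. A small punctured neighborhood of $\ell$ or $-\ell$ consists of the two halves of a cone. The great circle passes smoothly through the vertex, so it enters both halves, and it joins each of them within $Y^\circ$ to a punctured neighborhood of $\Pi$ or $-\Pi$. Since $Y$ is connected, every component of $Y^\circ$ accumulates at one of the four points, and so contains $Y_1^\circ$. Hence $Y^\circ$ is connected. With Lemma \ref{ray}, this completes the proof of Theorem \ref{main}(c).

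\section{The connectedness of $\G_n(r)$ for $n\geq5$}
Conditioning on $S$ splits $Q_w$ into blocks. For the single form of the fair symmetric model, such blocks appear in \cite[Remark 5.2 and Lemma 5.3]{ST}. With $\pi_s=\PP(S=s)$ and $t_s=\alpha+\beta+\gamma s$,
\begin{equation}\label{blocks}
Q_w=\pi_0w_0u_0^2+\pi_nw_1v_n^2+\sum_{s=1}^{n-1}\frac{\pi_s}{n(n-1)}\,B_s(u_s,v_s;t_s,\beta),
\end{equation}
where
\[
B_s(u,v;t,\beta)=(n-s)(n-s-1)(t-\beta)u^2+2s(n-s)t\,uv+s(s-1)(t+\beta)v^2 .
\]
The determinant of this binary form is
\begin{equation}\label{det}
-s(n-s)\big((n-1)t^2+(s-1)(n-s-1)\beta^2\big)\leq0 .
\end{equation}
So every block is nonpositive on some line, whatever the weight.

\begin{lemma}\label{index}
For $i=0,1$ and every weight $w$, the form $\Phi_w$ is nonpositive on a subspace of $L_i/\text{constants}$ of dimension $n-2$.
\end{lemma}
\begin{proof}
Choose a nonpositive line in each block. These lines span a subspace $H\subset\{u_0=v_n=0\}$ of dimension $n-1$ on which $Q_w\leq0$.

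We begin with $L_1$. If $w_0<0$, add the $u_0$-axis to $H$, and if $w_1<0$, add the $v_n$-axis. Then impose $\mu_x=0$ for each $x$ with $w_x<0$, and intersect with $L_1$. The result has dimension at least $n-2$, and $\Phi_w\leq0$ on it by \eqref{corr} and \eqref{blocks}. It contains no nonzero constant, since $u_0$ or $\mu_0$ vanishes on it.

We identify $L_0/\text{constants}$ with
\[
\{a_0=a_1=0\}=\{\E[f_1C_2]=\E[f_1(1-C_2)]=0\},
\]
on which $\Phi_w=Q_w$. If $w_0\leq0$ or $w_1\leq0$, adding the corresponding axis to $H$ gives a nonpositive subspace of dimension $n$. The two constraints leave dimension at least $n-2$.

Now let $w_0,w_1>0$. Here we choose the lines so that one of the two constraints holds on all of $H$. If $\beta\leq0$, then $t_s-\beta=\alpha+\gamma s$ is positive at $s=0$ and $s=n$, and hence in between. Take the line through $(u_s,v_s)=(s-1,-(n-s))$. At this vector
\[
B_s=-(n-1)(s-1)(n-s)(t_s-\beta)\leq0.
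\]
Also $\E[f_1C_2\mid S=s]$, which is proportional to $(n-s)u_s+(s-1)v_s$, vanishes. If $\beta\geq0$, then $t_s+\beta$ is positive at $s=0$ and $s=n$, and hence in between. Take the line through $(-s,n-s-1)$. At this vector
\[
B_s=-(n-1)s(n-s-1)(t_s+\beta)\leq0,
\]
and $\E[f_1(1-C_2)\mid S=s]=0$. In either case only one constraint remains to be imposed on $H$, which leaves dimension at least $n-2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemmas \ref{split} and \ref{index}, we may apply Lemma \ref{three} to $Y_0$ and $Y_1$ with $N=2n-2$ and $\nu=n-2$. Both are $(n-5)$-acyclic. The space $L_0\cap L_1$ is a hyperplane in $L_0$, so Lemma \ref{three} also applies to $Y_{01}$, with $N=2n-3$ and $\nu=n-3\geq2$. Thus $Y_{01}$ is $(n-6)$-acyclic.

Deleting a point whose link is $k$-acyclic does not change homology in degrees at most $k$, because the local homology at that point vanishes through degree $k+1$. By Lemma \ref{local}, the links of $\pm\Pi$ in $Y_0$, $Y_1$ and $Y_{01}$ are $S^{2n-7}$, $S^{2n-7}$ and $S^{2n-8}$. The link of $\pm\ell$ in $Y_0$ is $S^{n-3}\times S^{n-4}$. All of these are $(n-5)$-acyclic. By Lemma \ref{four}, $Y_0^\circ$ and $Y_1^\circ$ are therefore $(n-5)$-acyclic, and $Y_{01}^\circ$ is $(n-6)$-acyclic.

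We can triangulate $Y$ with $Y_0$ and $Y_1$ as subcomplexes and the four deleted points as vertices. So there is a Mayer--Vietoris sequence
\[
\widetilde H_j(Y_0^\circ)\oplus\widetilde H_j(Y_1^\circ)\longrightarrow\widetilde H_j(Y^\circ)\longrightarrow\widetilde H_{j-1}(Y_{01}^\circ).
\]
The outer terms vanish for $j\leq n-5$. By Lemma \ref{ray}, $\G_n(r)$ is $(n-5)$-acyclic, and in particular it is path-connected.
\end{proof}

\section{The connectedness of $\GST_n(r)$}
Let $r\neq\frac12$. In this section all spaces are intersected with the $n$-dimensional subspace $\{\mathbf p=\mathbf q\}$, in which $u_s=p_{n-s}$ and $v_s=p_s$. The two values of $\chi_i$ have different absolute values, so $u_0\neq v_n$ for both $\ell$ and $\Pi$. By Lemma \ref{four}, we now have $Y=Y^\circ$, and $d\neq0$ on $Y$.

\begin{proof}[Proof of Theorem \ref{sym}(a)]
We have $(u_{n-s},v_{n-s})=(v_s,u_s)$ and $B_{n-s}(v,u;t,\beta)=B_s(u,v;t,-\beta)$. For $1\leq s\leq h$, the blocks $s$ and $n-s$ of \eqref{blocks} therefore add up to a positive multiple of
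\[
B_s\big(u_s,v_s;\ \pi_st_s+\pi_{n-s}t_{n-s},\ (\pi_s-\pi_{n-s})\beta\big).
\]
These $h$ forms involve disjoint pairs of coordinates. By \eqref{det}, $Q_w\leq0$ on a subspace $H$ of dimension $h$.

We claim that $\Phi_w$ is nonpositive on a subspace of $L_i/\text{constants}$ of dimension at least $h-2$. For $L_0$, impose $a_0=a_1=0$ on $H$. For $L_1$, if $w_x\geq0$ for some $x$, impose $\mu_{1-x}=0$ on $H\cap L_1$. This excludes the nonzero constants, and $\Phi_w\leq0$ by \eqref{corr}. If $w_0,w_1<0$, use instead the subspace $\{d=0\}\subset L_1$, which has dimension $n-h-1\geq h$ modulo constants. There $f_1=\dots=f_n$, so $O_x=D_x\geq0$ and $\Phi_w=(1-r)w_0D_0+rw_1D_1\leq0$.

For $h\geq4$, Lemma \ref{three} applies with $N\geq n-2$ and $\nu=h-2$. So $Y_0$ and $Y_1$ are $(h-5)$-acyclic, and in particular nonempty. For $h\geq5$ it also applies to $Y_{01}$, with $N\geq n-3$ and $\nu=h-3$, so $Y_{01}$ is $(h-6)$-acyclic. The Mayer--Vietoris sequence and Lemma \ref{ray} finish the proof.
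\end{proof}

\begin{proof}[Proof of Theorem \ref{sym}(b)]
We show that every point of $Y$ has $d_s\neq0$ for some $2\leq s\leq n-2$. If not, then $d_1=-d_{n-1}\neq0$, and the two sums in \eqref{T} equal $(\lambda_1-\lambda_{n-1})d_1$ and $(\lambda_1-\lambda_{n-1})d_1p_{n-1}$. Here $\lambda_1=r(1-r)^{n-1}$ differs from $\lambda_{n-1}=r^{n-1}(1-r)$. The first sum is nonzero, so the point is not in $Y_1$ and must be in $Y_0$.

Normalize $a_0=0$. Then $T=0$ by \eqref{Y0}, so $p_{n-1}=0$. It follows that $f_1f_2=0$ when $S\in\{1,n-1\}$, while $f_1f_2=f_1^2$ otherwise. Now $\E[f_1f_2]=0$ forces $p_2=\dots=p_n=0$, and $a_0=0$ forces $p_1=0$, a contradiction.

For $n=3$ there is no index $2\leq s\leq n-2$, and for $n=4$ we have $d_2=0$ identically. So $Y$ is empty in both cases. For $n=5,6$ we conclude that $d_2=p_2-p_{n-2}$ never vanishes on $\GST_n(r)$. The map $\mathbf p\mapsto\mathbf 1-\mathbf p$ preserves this space and reverses the sign of $d_2$, so the space is empty or disconnected.
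\end{proof}

\section{Applications of this Model}
The scenarios proposed in \cite{M} involve defended and undefended organisms, shared and private offices, and cars and buses. In none of them need the two options be equally likely or equally rewarded, so $\G_n(r)$ is the natural space for them. Theorem \ref{main} says that, with at least five participants and any fixed bias, any two rules with influence and independence can be deformed into one another without losing either property. Theorem \ref{sym} shows that, for a biased group of three or four, such a rule must treat the two options differently.

Lemma \ref{split} also gives a simple necessary condition for independence. Either one player's choice is independent of another player's outcome, or it shifts the probability of that outcome by exactly as much as the second player's own choice does. For example, suppose that a neighbor's decision to drive changes my chance of arriving on time, but by less than my own decision does. Then some single decision fails to screen off our two arrivals.

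\end{document}
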